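# The Optimal Error Exponents for Estimating the Sliced-Wasserstein Distance from Adaptive CDF Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Vauthier, Mérigot and Korba estimate the Sliced Wasserstein quantities $\mathrm{SW}_1$ and $\mathrm{SW}_2^2$ from $L$ values of projected cumulative distribution functions (CDFs), with error of order $L^{-1/2}$. We determine how far this rate can be improved. We consider arbitrary probability measures on the unit ball in a fixed dimension $d$, exact CDF values at adaptively chosen points, and unrestricted computation between queries. Up to logarithmic factors, the minimax error is $L^{-1-1/(2d)}$ for $\mathrm{SW}_1$. For $\mathrm{SW}_2^2$ it is $L^{-3/2}$ when $d\le 3$ and $L^{-1-3/(2d)}$ when $d\ge 3$. The Monte Carlo exponent can therefore be more than doubled in every dimension, and $\mathrm{SW}_2^2$ has a strictly larger exponent than $\mathrm{SW}_1$ when $d\ge2$. The lower bounds hold for all randomized adaptive algorithms, even when one of the two measures is known.

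## 1 Introduction

The Sliced Wasserstein (SW) distance [Rabin et al., 2012] compares two probability measures by averaging transport costs between their one-dimensional projections. It is usually estimated by drawing directions and sorting the projected samples. Vauthier et al. [2026] showed that $\mathrm{SW}_1$ and $\mathrm{SW}_2^2$ can be estimated from pointwise values of the projected CDFs alone. Such a value is the mass of a halfspace, so it can be obtained by summation when the data are split among clients. Their estimators are averages of independent terms, and their error is of order $L^{-1/2}$ for $L$ CDF values. Importance sampling with a fixed density affects only the constant, and they leave better variance reduction as a direction for future work.

Much work improves the choice or the weighting of the directions, through quasi-Monte Carlo points [Nguyen et al., 2024], control variates [Leluc et al., 2024] or spherical designs [Clément and Steinerberger, 2026]. These methods use the entire projected measure in each direction. Other works compress each projection [Akbari et al., 2026], or find minimax rates from independent samples [Manole et al., 2022; Tran, 2026]. Gopalan et al. [2025] beat random sampling for bilinear functionals of two distributions, in a model that allows arbitrary messages.

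The closest result to ours is due to Novak [1992]. He proved that the optimal randomized error for integrating a monotone function of one variable is of order $L^{-3/2}$ with adaptive evaluations, and $L^{-1}$ without (see also Gaillard et al. [2023]). To our knowledge, the optimal adaptive rate for the SW distance was not known in any dimension $d\ge2$.

In this work we find this rate, up to logarithms, for both quantities. Let $\mathcal E_{p,d}(L)$ be the minimax mean absolute error for estimating $\mathrm{SW}_p^p$ between measures on the unit ball of $\mathbb R^d$ from $L$ exact, adaptively chosen CDF values. The model is made precise in Section 2.

**Theorem 1.1.** *Let $d\ge1$, $p\in\{1,2\}$ and*
$$\gamma=1+\frac{\min\{d,\,2p-1\}}{2d}.$$
*There are constants $c,C>0$, depending only on $d$, such that for all $L\ge2$,*
$$c\,L^{-\gamma}(\log L)^{-1/2}\le \mathcal E_{p,d}(L)\le C\,L^{-\gamma}(\log L)^{16}.$$
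*The upper bound is attained with $O(\log L)$ rounds of queries, and with two rounds when $p=1$. The lower bound holds even if the second measure is known.*

| Error exponent | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Vauthier et al., $\mathrm{SW}_1$ and $\mathrm{SW}_2^2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| Optimal, $\mathrm{SW}_1$ | $3/2$ | $5/4$ | $7/6$ | $1+\frac1{2d}$ |
| Optimal, $\mathrm{SW}_2^2$ | $3/2$ | $3/2$ | $3/2$ | $1+\frac3{2d}$ |

Two ingredients are specific to this problem. For the upper bound, we must bound the mass lying between two non-parallel hyperplanes, which no single query measures. We do this with a polylogarithmic amortized number of queries. For the lower bound, we need perturbations of a measure that leave $L$ given halfspace masses exactly unchanged. The projected CDFs cannot be modified freely, since they must come from one measure on the ball. We obtain such perturbations by multiplying a Gegenbauer polynomial by a sum of squares.

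Section 2 sets up the model. Section 3 constructs the estimators, and Section 4 proves the lower bounds. The appendices contain the proofs of three technical statements.

## 2 Background

**Notations.** Let $B$ be the closed unit ball of $\mathbb R^d$, and $\mathcal P(B)$ the set of Borel probability measures on it. We write $d\theta$ for the uniform probability on $\mathbb S^{d-1}$, and we set $Z=\mathbb S^{d-1}\times[-1,1]$ and $dz=d\theta\,dt$. For $z=(a,t)\in\mathbb R^d\times\mathbb R$, let
$$H_z=\{x\in B:\langle a,x\rangle\le t\},\qquad F_\mu(z)=\mu(H_z).$$
Thus $F_\mu(\theta,\cdot)$ is the CDF of the projection $\mu_\theta$. The total variation norm of a measure $\kappa$ is $\|\kappa\|$. Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d$. Integrals in $t$ and $u$ run over $[-1,1]$.

**Sliced Wasserstein distance.** By definition, $\mathrm{SW}_p^p(\mu,\nu)=\int \mathrm W_p^p(\mu_\theta,\nu_\theta)\,d\theta$. For measures on $[-1,1]$ with CDFs $F,G$, one has $\mathrm W_p^p=\int_0^1|F^{-1}-G^{-1}|^p$ and $\mathrm W_1=\int|F-G|$ [Bobkov and Ledoux, 2019, Section 2]. In particular,
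$$\mathrm{SW}_1(\mu,\nu)=\int_Z|F_\mu-F_\nu|\,dz.\tag{1}$$
For $p=2$, note that $1-F^{-1}(y)=\int\mathbf 1_{F(t)\ge y}\,dt$ and $(1-F^{-1}(y))^2=2\int(1-t)\mathbf 1_{F(t)\ge y}\,dt$. Expanding the square gives
$$\mathrm W_2^2=2\int(1-t)\big(F(t)+G(t)\big)\,dt-2\iint\min\{F(t),G(u)\}\,dt\,du.\tag{2}$$

**Query model.** A query at $z\in Z$ returns $F_\mu(z)$ and $F_\nu(z)$. Values with $|t|>1$ are known without a query. An algorithm $\mathcal A$ makes at most $L$ queries, each depending on a random seed and on the previous answers, and then returns a number. We define
$$\mathcal E_{p,d}(L)=\inf_{\mathcal A}\ \sup_{\mu,\nu\in\mathcal P(B)}\mathbb E\,\big|\mathcal A(\mu,\nu)-\mathrm{SW}_p^p(\mu,\nu)\big|.$$
All maps are assumed universally measurable. When we choose a measure consistent with some answers, the Jankov–von Neumann theorem provides such a choice.

## 3 The adaptive CDF estimators

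In this section $n$ is a sufficiently large power of two. An estimate has *accuracy* $\epsilon$ if its error $X$ satisfies $\mathbb E[|X|\mathbf 1_E]\le\epsilon$ for some event $E$ of probability at least $1-n^{-5}$. If a step cannot be executed because an earlier random step failed, the algorithm returns $0$.

**Envelopes.** We group halfspaces into cells and bound the mass on which the halfspaces of one cell disagree.

**Definition 3.1.** Let $P$ be a measure on $Z$ of mass at most $1$. An *envelope* of size $m$ for $(\mu,P)$ consists of disjoint Borel cells $Z_1,\dots,Z_m$ covering $P$-almost all of $Z$, reference halfspaces $H_{z_i}$, Borel sets $S_i\subseteq B$ and numbers $s_i$, such that
$$H_z\,\triangle\, H_{z_i}\subseteq S_i\ \text{ for all } z\in Z_i,\qquad \mu(S_i)\le s_i .$$
We put $s(z)=s_i$ on $Z_i$ and call $\int s\,dP$ the *width* of the envelope.

An envelope of small width lets us learn $F_\mu$ accurately. The following lemma is proved in Appendix A.1.

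**Lemma 3.2.** *Suppose an envelope for $(\mu,P)$ of size $O(n)$ and width at most $\sigma\in(0,1]$ is given. One round of $O(n)$ queries yields $\hat\mu\in\mathcal P(B)$ such that, with probability at least $1-n^{-10}$,*
$$\int\frac{(F_{\hat\mu}-F_\mu)^2}{s+\sigma}\,dP\le \frac{C\log^3n}{n}.$$

We use the fitted measures as control variates.

**Proposition 3.3.** *Let $\Pi$ be a measure of mass at most $1$ on $Z\times Z$, with marginals $P_1,P_2$. Let $\Psi(z,z',y,y')$ be a known bounded Borel function, $1$-Lipschitz in each of $y,y'\in[0,1]$. Suppose envelopes for $(\mu,P_1)$ and $(\nu,P_2)$ of size $O(n)$ and width at most $\sigma\in(0,1]$ are given. Then one round of $O(n)$ queries estimates*
$$\int\Psi\big(z,z',F_\mu(z),F_\nu(z')\big)\,d\Pi$$
*with accuracy $C\sqrt\sigma\,n^{-1}\log^{3/2}n$.*

*Proof.* Obtain $\hat\mu,\hat\nu$ from Lemma 3.2. The integral for $(\hat\mu,\hat\nu)$ is computed without queries. Let $\Delta$ be the integrand for $(\mu,\nu)$ minus the integrand for $(\hat\mu,\hat\nu)$.

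Let $s,s'$ be the functions of the two envelopes, and put $q(z,z')=s(z)+s'(z')+2\sigma$, so that $\int q\,d\Pi\le4\sigma$. Estimate $\int\Delta\,d\Pi$ by importance sampling, using $n$ fresh points with law proportional to $q\Pi$. This law does not depend on $\hat\mu,\hat\nu$, so all queries fit in one round. Given $\hat\mu,\hat\nu$, the estimate is unbiased, with variance at most
$$\frac{4\sigma}n\int\frac{\Delta^2}{q}\,d\Pi\le\frac{8\sigma}n\left(\int\frac{(F_{\hat\mu}-F_\mu)^2}{s+\sigma}\,dP_1+\int\frac{(F_{\hat\nu}-F_\nu)^2}{s'+\sigma}\,dP_2\right).$$
Lemma 3.2 concludes the proof. ∎

Linear functionals $\int F_\mu\,d\kappa$ with $\|\kappa\|\le1$ are a special case: place $|\kappa|$ on the diagonal of $Z\times Z$ and take $\Psi=\pm y$.

**Building envelopes.** When $P$ uses few directions, strips suffice.

**Lemma 3.4.** *If $P$ has mass at most $1$, has no atoms, and is supported on $M\le n$ directions, then one round of $O(n)$ queries yields an envelope of size $O(n)$ and width at most $M/n$.*

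*Proof.* Cut the $M$ segments $\{\theta\}\times[-1,1]$ into at most $n+M$ cells $\{\theta\}\times(t,t']$, each of $P$-mass at most $1/n$. Take $z_i=(\theta,t)$, $S_i=\{t<\langle\theta,x\rangle\le t'\}$ and $s_i=F_\mu(\theta,t')-F_\mu(\theta,t)$. Then $\sum_i s_i\le M$. ∎

Call $P$ *$A$-regular* if it has mass at most $1$ and
$$P\{(\theta,t):|t-\langle\theta,x\rangle|\le r\}\le Ar\qquad\text{for all }x\in B,\ r>0.$$
The second condition holds if $P$ has density at most $A/2$ with respect to $dz$. A regular $P$ may concentrate on hyperplanes passing through a heavy cluster of $\mu$, in which case the strips around them are heavy. The next result, proved in Appendices A.2 and A.3, covers this case too.

**Proposition 3.5.** *If $P$ is $n^2$-regular, then $O(n\log^9n)$ queries in $O(\log n)$ rounds yield, with probability at least $1-n^{-8}$, an envelope for $(\mu,P)$ of size $O(n)$ and width at most $Cn^{-1/d}$.*

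**The estimator of $\mathrm{SW}_1$.** Let $\delta=n^{-1/d}$, and let $\Theta$ be a $\delta$-net of the sphere of size $O(\delta^{1-d})$. Query the grid $\Theta\times\delta\mathbb Z$, which costs $O(n)$ queries.

Form cells by assigning $\theta$ to a nearest $\theta_0\in\Theta$ and rounding $t$ down to $t_0\in\delta\mathbb Z$. For such a cell, take the reference $(\theta_0,t_0)$ and the set $\{t_0-\delta<\langle\theta_0,x\rangle\le t_0+2\delta\}$, whose mass is known. For a given $\theta_0$, each $x$ lies in at most three of these sets. We obtain envelopes of width at most $3\delta/2$ for $P=dz/2$. By (1) and Proposition 3.3, a second round estimates $\mathrm{SW}_1$ with accuracy
$$C\,n^{-1-1/(2d)}\log^{3/2}n.\tag{3}$$

**The estimator of $\mathrm{SW}_2^2$.** We split $\mathrm{SW}_2^2$ into a linear part and a remainder supported on a small set. We then treat the linear part by a multilevel scheme, in the spirit of Heinrich and Sindambiwe [1999].

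*Step 1: linearization.* Query the same grid, and choose $\mu_0,\nu_0\in\mathcal P(B)$ that reproduce the answers. Passing from $\theta$ to $\theta_0$, rounding the threshold, and passing back gives
$$F_{\mu_0}(\theta,t-\rho)\le F_\mu(\theta,t)\le F_{\mu_0}(\theta,t+\rho),\qquad\rho=3\delta,\tag{4}$$
and likewise for $\nu$. For $a\in\mathbb R^d$, $t,u\in\mathbb R$ and $r\ge0$, define
$$I(a,t,u)=\mathbf 1\{F_{\mu_0}(a,t)\le F_{\nu_0}(a,u)\},\qquad D_r(a,t,u)=I(a,t-r,u+r)-I(a,t+r,u-r).$$
The function $I$ is nonincreasing in $t$ and nondecreasing in $u$, so $D_r\in\{0,1\}$. The integral of $D_r$ is the difference of the integrals of $I$ over two translates of $[-1,1]^2$. Hence
$$\iint D_r(a,t,u)\,dt\,du\le8r.\tag{5}$$
If $|a-a'|+|t-t'|+|u-u'|\le r$, then $I(a',t',u')$ lies between the two terms defining $D_r(a,t,u)$, because the measures are supported in $B$. Therefore
$$|I(a',t',u')-I(a,t,u)|\le D_r(a,t,u).\tag{6}$$

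Write $F=F_\mu(\theta,t)$, $G=F_\nu(\theta,u)$ and $I=I(\theta,t,u)$. Then
$$\min\{F,G\}=IF+(1-I)G-\Psi,\qquad \Psi=I\,(F-G)^++(1-I)(G-F)^+.$$
We claim that $\Psi=0$ wherever $D_\rho=0$. At such a point there are two possibilities. If $I(\theta,t+\rho,u-\rho)=1$, then $I=1$, and $F\le G$ by (4). Otherwise $I(\theta,t-\rho,u+\rho)=0$, so $I=0$, and $F>G$ by (4). This proves the claim, and (2) becomes
$$\mathrm{SW}_2^2(\mu,\nu)=\int k_1F_\mu\,dz+\int k_2F_\nu\,dz+2\iiint\Psi D_\rho\,d\theta\,dt\,du,\tag{7}$$
with the known kernels
$$k_1(a,t)=2(1-t)-2\int I(a,t,u)\,du,\qquad k_2(a,u)=2(1-u)-2\int\big(1-I(a,t,u)\big)\,dt.$$

*Step 2: the remainder.* View $D_\rho\,d\theta\,dt\,du/(8\rho)$ as a measure on pairs $((\theta,t),(\theta,u))$. By (5) it has mass at most $1$. Its marginals have density at most $C/\delta$, so they are $n^2$-regular. Propositions 3.5 and 3.3 estimate the last term of (7) with accuracy
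$$C\delta^{3/2}\,n^{-1}\log^{3/2}n.\tag{8}$$

*Step 3: polynomial approximation.* We treat $k=k_1$; the argument for $k_2$ is the same. We have $|k|\le4$ on $[-1,1]^{d+1}$, and (5) and (6) give
$$\int_Z\ \sup_{|a-\theta|+|t'-t|\le r}|k(a,t')-k(\theta,t)|\,dz\le Cr.\tag{9}$$
The Jackson kernel of order $J$ is an even trigonometric polynomial of degree at most $2J$. It is a probability density on $[-\pi,\pi]$ with first absolute moment at most $C/J$. Let $\xi\in\mathbb R^{d+1}$ have independent coordinates with this density, and define
$$k^J(\cos\alpha)=\mathbb E\,k(\cos(\alpha+\xi)),$$
with the cosine taken coordinatewise. The right side is a trigonometric polynomial, even in each variable. So $k^J$ is an algebraic polynomial of degree at most $CJ$, bounded by $4$ on the cube. By (9), $\int_Z|k-k^J|\,dz\le C/J$.

Let $J_*$ be the power of two in $[1/\delta,2/\delta)$. Telescoping gives
$$k=(k-k^{J_*})+\sum_{J=1,2,4,\dots,J_*}q_J,$$
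where $q_J$ is a polynomial of degree at most $CJ$ with $\int_Z|q_J|\,dz\le C/J$. The first term is bounded and has $L^1$ norm at most $C\delta$. As in Step 2, its integral against $F_\mu$ is estimated with accuracy (8).

*Step 4: the polynomial levels.* The function
$$\theta\mapsto\int q_J(\theta,t)F_\mu(\theta,t)\,dt=\int_B\int_{\langle\theta,x\rangle}^1q_J(\theta,t)\,dt\,d\mu(x)$$
is a polynomial of degree at most $CJ$, whatever $\mu$ is. Such polynomials span a space of dimension $O(J^{d-1})$ on the sphere. By Carathéodory's theorem, some probability measure on $M=O(J^{d-1})$ directions integrates exactly both this space and the continuous function $\theta\mapsto\int|q_J(\theta,t)|\,dt$.

It follows that $\int q_JF_\mu\,dz=\int F_\mu\,d\kappa_J$, where $\kappa_J$ is known, has no atoms, uses $M$ directions and satisfies $\|\kappa_J\|\le C/J$. Lemma 3.4 and Proposition 3.3 estimate this integral with accuracy
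$$\frac CJ\sqrt{\frac Mn}\,\frac{\log^{3/2}n}{n}\le C\,J^{(d-3)/2}\,n^{-3/2}\log^{3/2}n.\tag{10}$$

*Proof of the upper bound in Theorem 1.1.* Let $p=2$. If $d\le3$, both (8) and (10) are $O(n^{-3/2}\log^{3/2}n)$. If $d\ge3$, then $J\le2n^{1/d}$ shows that both are $O(n^{-1-3/(2d)}\log^{3/2}n)$.

Add the $O(\log n)$ estimates and clip the sum to $[0,4]$. The exceptional events contribute $O(n^{-5}\log n)$, so the mean error is $O(n^{-\gamma}\log^{5/2}n)$. We have used $O(n\log^9n)$ queries in $O(\log n)$ rounds. Take $n\asymp L/\log^9L$ and note that $9\gamma+5/2\le16$.

For $p=1$, clip in the same way and use (3) with $n\asymp L$. Bounded values of $L$ are absorbed in the constant. ∎

## 4 Lower bounds

Both lower bounds use the method of Bakhvalov [1959]: we draw $\mu$ at random and bound the average error for each fixed seed.

**Measures on a line.** The first bound is the argument of Novak [1992], placed on a segment.

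**Proposition 4.1.** *For $d\ge1$ and $p\in\{1,2\}$, we have $\mathcal E_{p,d}(L)\ge cL^{-3/2}$, even if $\nu=\delta_0$ is known.*

*Proof.* Let $N=2L$, and let $\mathbf e_1$ be the first basis vector. Take $\mu=N^{-1}\sum_{i=1}^N\delta_{x_i\mathbf e_1}$ with $x_i=\frac12+\frac{2i-\epsilon_i}{4N}$, where the $\epsilon_i$ are independent fair bits.

A halfspace separates the two possible positions of at most one atom. Reveal the corresponding bit at each query, which determines the answer. At the end, at least $L$ bits remain independent and fair. Each of them changes
$$\mathrm{SW}_p^p(\mu,\delta_0)=\Big(\int|\theta_1|^p\,d\theta\Big)\,\frac1N\sum_ix_i^p$$
by at least $c/N^2$. By symmetry and Khintchine's inequality, the conditional mean error is at least $c\sqrt L/N^2$. ∎

**Perturbations that $L$ queries cannot see.** From now on $d\ge2$, and $n$ denotes a polynomial degree. Let $\omega$ be the uniform probability on $B$, and let $\|g\|$ be the norm of $L^2(\omega)$. We write $F_g(z)=\int_{H_z}g\,d\omega$. Let $w(t)\propto(1-t^2)^{(d-1)/2}$ be the density of the projections of $\omega$, and set
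$$v(t)=(1-t^2)\,w(t),\qquad\|f\|_*^2=\int_Z\frac{f(\theta,t)^2}{v(t)}\,dz.$$
The next lemma is proved in Appendix B.

**Lemma 4.2.** *Let $n\ge4$ be even. There are a rotation-invariant space $V$ of polynomials of degree at most $3n$ and of zero $\omega$-mean, with $\dim V\asymp n^d$, and an odd $C^1$ function $e$ on $[-1,1]$, with the following properties.*

*(a) For every $g\in V$, $\|F_g\|_*\asymp n^{-(d+1)/2}\|g\|$.*

*(b) We have $e(\pm1)=0$, $|e|\le C$, $|e'|\le Cn$, $\int e^2\,dt\ge c$ and $\|e\|_*=1$. Moreover $e(t)=F_{g_0}(\theta,t)$ for a radial $g_0\in V$.*

*(c) For any $z_1,\dots,z_L\in Z$, there is $\chi:Z\to[0,1]$ vanishing at these points, with $\int(1-\chi)\,dz\le CL/n^d$, such that $e\chi=F_h$ for some $h\in V$, and $\int t\,e(t)\chi(\theta,t)\,dt=0$ for every $\theta$.*

**The hard instances.** Whatever the queries are, $F_\mu$ can thus be moved in a direction close to $e(t)$ without changing the answers. We choose $\nu$ so that the distance is sensitive to this direction. We use a Gaussian prior, as in Heinrich [1992].

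**Proposition 4.3.** *For $d\ge2$, $p\in\{1,2\}$ and $L\ge2$,*
$$\mathcal E_{p,d}(L)\ge c\,L^{-1-(2p-1)/(2d)}(\log L)^{-1/2},$$
*even if $\nu$ is known.*

*Proof.* Let $n$ be the smallest even integer above $KL^{1/d}$, where $K=K(d)$ is a large constant. Increasing $K$ makes $n$ as large, and $L/n^d$ as small, as we need.

*Step 1: the prior.* Let $g_1,\dots,g_N$ be an orthonormal basis of $V$, and let $\Gamma=(N^{-1}\sum_{i=1}^N g_i^2)^{1/2}$. The function $\Gamma$ is radial, and $\int\Gamma\,d\omega\le1$. Put $a=1/(4\|g_0\|)$, so that $a\asymp n^{-(d+1)/2}$ by Lemma 4.2. Define the radial density
$$b=b_0+\Gamma/4+a|g_0|,$$
where the constant $b_0\in[1/2,1]$ is chosen so that $\int b\,d\omega=1$. Let
$$\mathcal G=\{g\in V:\ |g|\le b\text{ on }B,\ \ \|g\|\le(\log n)^{-1/2}\}.$$
For $g\in\mathcal G$, the measure $\mu_g=(b+g)\omega$ belongs to $\mathcal P(B)$.

Draw $g$ from the centered Gaussian law on $V$ with covariance $\beta^2\mathrm{Id}$, where $\beta=c_0(N\log n)^{-1/2}$. We claim that $\mathbb P(g\in\mathcal G)\ge0.9$ if $c_0$ is small enough.

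The norm condition fails with probability at most $c_0^2$, by Markov's inequality. By the Nikolskii and Markov polynomial inequalities, every element of $V$ of norm at most $1$ is $n^C$-Lipschitz on $B$, and hence so is $\Gamma$. Since $b_0\ge1/2$, it suffices to check $|g|\le\Gamma/4$ on a net of $n^{C'}$ points. At each point, $g(x)$ is Gaussian with variance $c_0^2\Gamma(x)^2/\log n$. The check therefore fails there with probability at most $2n^{-1/(32c_0^2)}$, and a union bound proves the claim.

*Step 2: the second measure.* We construct a fixed $\nu$, and functions $k_g$ on $Z$, such that $\Phi(g)=\mathrm{SW}_p^p(\mu_g,\nu)$ satisfies
$$\Phi(g')-\Phi(g)\ge\int k_g\,F_{g'-g}\,dz,\qquad\int k_g\,e\chi\,dz\ge c\,n^{1-p}\tag{11}$$
for all $g,g'\in\mathcal G$ and all $\chi$ as in Lemma 4.2(c).

For $p=1$, take $\nu=(b-ag_0)\omega$. Then $\Phi(g)=\int|ae+F_g|\,dz$, and the first inequality holds with $k_g=\operatorname{sign}(ae+F_g)$. This sign agrees with that of $e$ unless $a|e|\le|F_g|$. Hence
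$$\int k_g\,e\chi\,dz\ge\int|e|\chi\,dz-\frac2a\int|F_g|\,dz\ge c-\frac{CL}{n^d}-\frac{C}{\sqrt{\log n}},$$
where we used $\int|F_g|\,dz\le\|F_g\|_*\le Ca\|g\|$. This gives (11) for large $K$.

For $p=2$, let $F_0$ be the common CDF of the projections of $b\omega$. It is continuous and strictly increasing on $[-1,1]$. Set
$$S(t)=\tfrac12\big(t+c_1e(t)/n\big),$$
with $c_1>0$ so small that $1/4\le S'\le3/4$. Let $\nu$ be the law of $S(X)\mathbf e_1$, where $X$ has CDF $F_0$. As $S$ is odd and $X$ is symmetric, $\nu_\theta$ has quantile function $|\theta_1|\,S\circ F_0^{-1}$.

In (2), the contribution of the value $y=F(t)$ is
$$2(1-t)y-2\int\min\{y,G(u)\}\,du=2\int_0^y\big(G^{-1}(r)-t\big)\,dr,$$
which is convex in $y$. So the first inequality in (11) holds with
$$k_g(\theta,t)=2\big(|\theta_1|S(T)-t\big),\qquad T=F_0^{-1}\big(F_0(t)+F_g(\theta,t)\big).$$
Since $b\ge1/2$ and $1-t^2$ is concave, we have $|F_g|\ge\frac12\big|\int_t^Tw\big|\ge c\,w(t)|T-t|$. Using $v\le w$ and the Cauchy–Schwarz inequality,
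$$\int|e\chi|\,|S(T)-S(t)|\,dz\le C\|e\chi\|_*\|F_g\|_*\le Cn^{-(d+1)/2}\le Cn^{-3/2}.$$
The terms linear in $t$ integrate to zero against $e\chi$, by Lemma 4.2(c). Therefore
$$\int k_g\,e\chi\,dz\ge\frac{c_1}n\int|\theta_1|\,e^2\chi\,dz-Cn^{-3/2}\ge\frac1n\Big(c-\frac{CL}{n^d}-\frac C{\sqrt n}\Big).$$
This again gives (11) for large $K$.

*Step 3: the posterior.* Fix the seed. Run the algorithm on the answers $F_{b\omega}+F_g$ and $F_\nu$ for every $g\in V$, extending it arbitrarily to impossible sequences of answers. It observes at most $L$ adaptively chosen linear functionals of $g$. Conditioning on one answer at a time shows that, given the transcript, $g$ is Gaussian with covariance $\beta^2\mathrm{Id}$ on a translate of
$$V_0=\{h\in V:F_h(z_l)=0\text{ for every query }z_l\}.$$

Lemma 4.2 gives $h\in V_0$ with $F_h=e\chi$ and $\|h\|\le Cn^{(d+1)/2}$. Write $g=\bar g+\beta\xi h/\|h\|$, where $\xi$ is standard normal and independent of the transcript and of $\bar g$. On the set of $\xi$ for which $g\in\mathcal G$, (11) shows that $\Phi(g)$ increases with slope at least
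$$\lambda=c\,\beta\,n^{1-p-(d+1)/2}\asymp n^{-d-p+1/2}(\log n)^{-1/2}.$$

The output depends only on the transcript. So the values of $\xi$ for which $g\in\mathcal G$ and the error is at most $\lambda/2$ form a set of diameter at most $1$. Such a set has Gaussian measure less than $0.4$. With probability at least $1/2$, we thus have $g\in\mathcal G$ and an error larger than $\lambda/2$. Averaging over the seed, some $g\in\mathcal G$ has mean error at least $\lambda/4$. Finally, $n\asymp L^{1/d}$. ∎

Propositions 4.1 and 4.3 together give the lower bound in Theorem 1.1.

## 5 Conclusion

We have determined the optimal error exponents for $\mathrm{SW}_1$ and $\mathrm{SW}_2^2$ from adaptive CDF queries, in every fixed dimension. The information used by the CDF-based estimators supports errors below $1/L$, and Theorem 1.1 marks the limit of any further variance reduction based on that information.

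**Limitations.** The bounds match only up to logarithmic factors, and the constants depend on $d$. We count queries, and make no claim that fitting the measures is efficient. The answers are assumed exact, so the upper bounds do not cover privacy noise. The worst case is taken over all of $\mathcal P(B)$. The measures in Proposition 4.3 are not empirical, and datasets with few points may be easier.

**Future work.** It remains to find the optimal dependence on $d$, to treat other orders $p$, and to decide whether a bounded number of rounds suffices for $\mathrm{SW}_2^2$.

## References

- E. Akbari, J. Liu, K. Hamm, S. Kolouri. Sliced Wasserstein sketches with error certificates. arXiv:2610.20788, 2026.
- N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.
- S. Bobkov, M. Ledoux. *One-dimensional empirical measures, order statistics, and Kantorovich transport distances.* Mem. Amer. Math. Soc., 2019.
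- F. Clément, S. Steinerberger. Fast approximation of sliced Wasserstein distances. arXiv:2612.11511, 2026.
- P. Gaillard, S. Gerchinovitz, É. de Montbrun. Adaptive approximation of monotone functions. arXiv:2309.07530, 2023.
- P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
- S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. *J. Complexity* 8, 1992.
- S. Heinrich, E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity* 15, 1999.
- R. Leluc, A. Dieuleveut, F. Portier, J. Segers, A. Zhuman. Sliced-Wasserstein estimation with spherical harmonics as control variates. *ICML*, 2024.
- Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory* 85, 1996.
- T. Manole, S. Balakrishnan, L. Wasserman. Minimax confidence intervals for the sliced Wasserstein distance. *Electron. J. Stat.* 16, 2022.
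- R. B. Marr. On the reconstruction of a function on a circular domain from a sampling of its line integrals. *J. Math. Anal. Appl.* 45, 1974.
- J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.* 8, 1992.
- K. Nguyen, N. Bariletto, N. Ho. Quasi-Monte Carlo for 3D sliced Wasserstein. *ICLR*, 2024.
- E. Novak. Quadrature formulas for monotone functions. *Proc. Amer. Math. Soc.* 115, 1992.
- P. Petrushev. Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.* 30, 1998.
- J. Rabin, G. Peyré, J. Delon, M. Bernot. Wasserstein barycenter and its application to texture mixing. *SSVM 2011*, Springer, 2012.
- N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.
- B. T. Tran. Minimax rates for estimating powered sliced Wasserstein functionals. arXiv:2610.12740, 2026.
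- C. Vauthier, Q. Mérigot, A. Korba. Highly data parallelizable estimation of the Sliced-Wasserstein distance using cumulative distribution functions. arXiv:2606.30310, 2026.

## A Supplementary results on envelopes

### A.1 Fitting a measure

The proof combines Maurey's sampling argument with the double sampling of Vapnik and Chervonenkis. Subtracting a nearby reference element follows Makovoz [1996]. Fast rates of this kind for noiseless regression appear in Srebro et al. [2010].

*Proof of Lemma 3.2.* We may assume $P\ne0$. Put $\tilde s=s+\sigma$, and let $Q$ be the probability proportional to $\tilde sP$. Query the reference halfspaces, and define
$$\mathcal C=\{\mu'\in\mathcal P(B):\ \mu'(S_i)\le s_i\text{ and }F_{\mu'}(z_i)=F_\mu(z_i)\text{ for all }i\}.$$
Query also $n$ independent points with law $Q$. Choose $\hat\mu\in\mathcal C$ that reproduces these answers, which is possible since $\mu\in\mathcal C$.

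For $z\in Z_i$, set $\phi_x(z)=(\mathbf 1_{H_z}(x)-\mathbf 1_{H_{z_i}}(x))/\tilde s(z)$. For $\mu'\in\mathcal C$, set
$$f_{\mu'}=\frac{F_{\mu'}-F_\mu}{\tilde s}=\int\phi_x\,d\mu'(x)-\int\phi_x\,d\mu(x).$$
Then $|f_{\mu'}|\le2$, $|\phi_x|\le1/\sigma$ and $\int\phi_x^2\,d\mu'(x)\le1/\sigma$.

Fix $\eta\in(0,1]$ and $2n$ points in the cells. By Bernstein's inequality and a union bound, $\int\phi_x\,d\mu'$ is within $\eta$, at all these points, of an average of $\lceil C\log n/(\sigma\eta^2)\rceil$ functions $\phi_x$. The restriction of $\phi_x$ to the points is determined by the position of $x$ relative to at most $4n$ halfspaces, so there are at most $(Cn)^d$ such restrictions. The restrictions of the $f_{\mu'}$ therefore have an $\eta$-cover in sup norm of size
$$N_\eta\le\exp\big(C\log^2n/(\sigma\eta^2)\big).$$

Let $q\ge8/n$. Consider the event that some $f_{\mu'}$ vanishes on the sample while $Q(|f_{\mu'}|>2\eta)\ge q$. On this event, Chebyshev's inequality shows that a second independent sample of size $n$ contains at least $qn/2$ points with $|f_{\mu'}|>2\eta$, with probability at least $1/2$. Some vector of the cover then has absolute value at most $\eta$ on the first sample, and larger than $\eta$ at $qn/2$ or more points of the second. Swap paired points of the two samples independently at random. A fixed vector has this property with probability at most $2^{-qn/2}$. The event thus has probability at most $2N_\eta2^{-qn/2}$.

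Take $q=C\log^2n/(n\sigma\eta^2)$ with $C$ large, for each $\eta=1/2,1/4,\dots,1/n$. With probability at least $1-n^{-10}$,
$$\int f_{\hat\mu}^2\,dQ\le\frac4{n^2}+\sum_\eta16\eta^2\,Q(|f_{\hat\mu}|>2\eta)\le\frac{C\log^3n}{n\sigma}.$$
Multiplying by $\int\tilde s\,dP\le2\sigma$ proves the lemma. ∎

### A.2 Wedges and partitions

Let $d\ge2$ and $R=2\sqrt d$. We first express a majorant of a double wedge as a signed mixture of halfspaces.

**Lemma A.1.** *Let $0<\tau\le1$ and $\varepsilon=\tau/n^2$. Let $\ell,\ell'$ be affine functions bounded by $R$ in absolute value on $B$. There is a function $\psi:B\to[0,2]$ such that:*

*(i) $\psi\ge1$ where $\ell\ell'\le0$;*

*(ii) $\psi\le C/n$ where $\ell\ell'>0$ and $|\ell|,|\ell'|\ge\tau$;*

*(iii) $\psi=\mathrm{const}+\int_Z\mathbf 1_{H_z}\,d\kappa(z)$ for a signed measure $\kappa$ with $\|\kappa\|\le C\log^2(1/\varepsilon)$ and*
$$|\kappa|\{(\theta,t):|t-\langle\theta,x\rangle|\le r\}\le C\,\frac r\varepsilon\log\frac1\varepsilon\qquad(x\in B,\ r>0).$$

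*Proof.* Let $\Lambda(y)=\log\max\{1,|y|/\varepsilon\}$, and set
$$\psi=1-\frac2{\pi^2}\int_\varepsilon^{1/\varepsilon}\left[\Lambda\Big(\frac{\ell+\lambda\ell'}{1+\lambda}\Big)-\Lambda\Big(\frac{\ell-\lambda\ell'}{1+\lambda}\Big)\right]\frac{d\lambda}\lambda .$$
We use the classical integral
$$\int_0^\infty\log\Big|\frac{1+y}{1-y}\Big|\,\frac{dy}y=4\sum_{j\ge0}\frac1{(2j+1)^2}=\frac{\pi^2}2.\tag{12}$$
Where $\ell\ell'>0$, the bracket lies between $0$ and $\log|(1+y)/(1-y)|$, with $y=\lambda\ell'/\ell$. The bracket is odd in $\ell'$, and it vanishes where $\ell\ell'=0$. This gives $0\le\psi\le2$ and (i).

Under the conditions of (ii), we have $\varepsilon(1+\lambda)\le|\ell+\lambda\ell'|/n^2$. So the bracket equals its upper bound unless $|1-y|\le(1+y)/n^2$. Moreover, the range of $y$ contains $[R/n^2,n^2/R]$. The part of (12) that is lost is $O(n^{-2}\log n)$, which proves (ii).

For (iii), let $f=(\ell\pm\lambda\ell')/(1+\lambda)$. Then $|f|\le R$ on $B$, $|\nabla f|\le R$, and
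$$\Lambda(f)=\int_\varepsilon^R(\mathbf 1_{f\ge y}+\mathbf 1_{-f\ge y})\,\frac{dy}y .$$
Each set $\{\pm f\ge y\}\cap B$ is empty, is equal to $B$, or is some $H_z$ with $z\in Z$ and $t-\langle\theta,x\rangle=(\pm f(x)-y)/|\nabla f|$. The first two cases contribute to the constant. The condition $|t-\langle\theta,x\rangle|\le r$ confines $y$ to an interval of length at most $2Rr$, on which $dy/y\le dy/\varepsilon$. Integrating in $\lambda$ gives both bounds on $\kappa$. ∎

We also need the partition theorem of Matoušek [1992]. Let $d\ge2$, let $X\subset\mathbb R^d$ have $N$ points, and let $2\le k<N$ be an integer. Then $X$ can be split into classes with sizes in $[k,2k)$, each contained in a relatively open, possibly unbounded simplex, so that every hyperplane crosses $O((N/k)^{1-1/d})$ of the simplices. Here a hyperplane *crosses* a simplex if it meets it without containing it.

**Lemma A.2.** *Let $P$ be a measure on $Z$ of mass at most $1$, and let $m\ge2$. We can write $P=\sum_iP_i$ with at most $2dm$ nonzero terms, each of mass at most $2/m$, and attach to each term at most $C$ affine functions $\ell_{i1},\ell_{i2},\dots$, bounded by $R$ on $B$, so that:*

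*(i) for $P_i$-almost every $(\theta,t)$, the function $x\mapsto(t-\langle\theta,x\rangle)/\|\theta\|_\infty$ is a convex combination of the $\ell_{ij}$;*

*(ii) for all $x\in B$ and $y\in\mathbb R$, at most $Cm^{1-1/d}$ indices $i$ satisfy $\min_j\ell_{ij}(x)<y<\max_j\ell_{ij}(x)$.*

*Proof.* The map $(\theta,t)\mapsto(a,t')=(\theta,t)/\|\theta\|_\infty$ sends $Z$ injectively into a union of $2d$ boxes of dimension $d$. Each box is a facet of $[-1,1]^d$ times $[-\sqrt d,\sqrt d]$. We split $P$ among the boxes and treat each part separately.

After normalization, approximate the part weakly by uniform measures on $km$ distinct points, with $k\to\infty$. Apply the partition theorem, and intersect the closures of the simplices with the box. This gives at most $m$ pieces of mass at most $2/m$, supported on polytopes with at most $C$ vertices. Along a subsequence, all pieces and all vertices converge, and each limit piece is supported on its limit polytope.

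If an affine function takes both strict signs on a limit polytope, its zero set crosses the corresponding simplex for large $k$. This can therefore happen for at most $Cm^{1-1/d}$ polytopes. Let the $\ell_{ij}$ be the functions $t'-\langle a,\cdot\rangle$ given by the limit vertices. Then (i) holds, and (ii) follows because $(a,t')\mapsto t'-\langle a,x\rangle-y$ is affine. ∎

### A.3 Proof of Proposition 3.5

For $d=1$, a regular measure has no atoms, and Lemma 3.4 applies with $M=2$. Let $d\ge2$. For $m=1,2,4,\dots,n$, put $A_m=n^{2+4\log_2(n/m)}$. We construct recursively, for every $A_m$-regular $P$, an envelope of size at most $2dm$ and width at most $C_1m^{-1/d}$. For $m=1$, take a single cell with $S_1=B$ and $s_1=1$. Now let $m\ge2$.

*The cells.* Apply Lemma A.2. Take $\{\ell_{i1}\ge0\}$ as the reference halfspace, and let
$$S_i=\{x\in B:\ \min_j\ell_{ij}(x)\le0\le\max_j\ell_{ij}(x)\}.$$
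Outside $S_i$, all halfspaces given by convex combinations of the $\ell_{ij}$ agree.

Apply Lemma A.1 with $\tau=1/(nA_m)$ to each pair $(\ell_{i1},\ell_{ij})$, and sum over $j$. We obtain functions
$$\psi_i=\mathrm{const}+\int\mathbf 1_{H_z}\,d\kappa_i(z),\qquad \mathbf 1_{S_i}\le\psi_i\le C,\qquad\|\kappa_i\|\le U,$$
where $U=C\log^2(n^3A_m)\le C\log^4n$.

Fix $x\in B$. We have $\psi_i(x)\le C/n$ unless the interval $[\min_j\ell_{ij}(x),\max_j\ell_{ij}(x)]$ meets $(-\tau,\tau)$. In that case, the interval either contains $\tau$ or $-\tau$ in its interior, or lies inside $[-\tau,\tau]$. Pieces of the first kind have total mass at most $Cm^{-1/d}$, by Lemma A.2(ii). Pieces of the second kind are carried by $\{|t-\langle\theta,x\rangle|\le\tau\}$, so their total mass is at most $A_m\tau=1/n$. Integrating in $x$ gives
$$\sum_i\|P_i\|\int\psi_i\,d\mu\le C_0m^{-1/d},\tag{13}$$
with $C_0$ independent of $C_1$.

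*The numbers $s_i$.* By Lemma A.1(iii), the measure
$$P'=\frac1U\sum_i\|P_i\|\,|\kappa_i|$$
is $Cn^3A_m$-regular, and hence $A_{m/2}$-regular. Construct an envelope for $(\mu,P')$ at level $m/2$, with function $s'$, and query its reference halfspaces. This gives a known function $F'$, constant on its cells, with $|F_\mu-F'|\le s'$ holding $P'$-almost everywhere.

Let $b_i=\int s'\,d|\kappa_i|$. The only unknown part of $\int\psi_i\,d\mu$ is $\int(F_\mu-F')\,d\kappa_i$. It vanishes if $b_i=0$. Otherwise, estimate it by importance sampling from the probability $s'|\kappa_i|/b_i$. Each term of this estimate lies in $[-b_i,b_i]$. By Hoeffding's inequality, $CU^2\log n=O(\log^9n)$ queries give an error at most $b_i/(8U)$, with probability at least $1-n^{-10}$.

Let $s_i$ be the resulting estimate of $\int\psi_i\,d\mu$, increased by $b_i/(8U)$. When all estimates succeed,
$$\mu(S_i)\le s_i\le\int\psi_i\,d\mu+\frac{b_i}{4U}.$$

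*The width.* Assign each $z$ to the index with the smallest $s_i$ among those for which the convexity condition of Lemma A.2(i) holds at $z$, breaking ties by index. This defines the cells $Z_i$. By (13), the width is at most
$$\sum_i\|P_i\|\,s_i\le C_0m^{-1/d}+\frac14\int s'\,dP'\le\Big(C_0+\frac{C_1}2\Big)m^{-1/d}.$$
The induction closes with $C_1=\max\{1,2C_0\}$.

Each level makes one recursive call and then one round of queries. There are $O(n)$ cells over all levels. The total cost is therefore $O(n\log^9n)$ queries in $O(\log n)$ rounds, and the failure probability is $O(n^{-9})$. Since $A_n=n^2$, the proposition follows. ∎

## B Orthogonal polynomials and the proof of Lemma 4.2

**Projections of orthogonal polynomials.** The facts in this paragraph are classical [Marr, 1974; Petrushev, 1998], and we recall their short proofs. Let $\varphi_j$ and $\pi_j$ be the orthonormal polynomials for the weights $w$ and $v$, with positive leading coefficients. Both are Gegenbauer polynomials. By Szegő [1975, Section 4.7 and Theorem 7.32.2], for $j\ge1$,
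$$(v\pi_{j-1})'=-\sqrt{j(j+d)}\;w\varphi_j,\qquad\varphi_j(1)\asymp j^{d/2},\qquad w\varphi_j^2+v\pi_j^2\le\frac{C}{\sqrt{1-t^2}}.\tag{14}$$

Let $V_j$ be the space of polynomials of degree at most $j$ that are orthogonal in $L^2(\omega)$ to all polynomials of lower degree. Its elements have parity $(-1)^j$, and its dimension is that of the homogeneous polynomials of degree $j$.

For $g\in V_j$, the average of $g$ over the slice $\langle\theta,x\rangle=t$ is a polynomial in $t$ of degree at most $j$. It is $w$-orthogonal to lower degrees, and it equals $g(\theta)$ at $t=1$. So it is $g(\theta)\varphi_j(t)/\varphi_j(1)$. By (14),
$$F_g(\theta,t)=-\frac{g(\theta)}{\varphi_j(1)\sqrt{j(j+d)}}\;v(t)\,\pi_{j-1}(t).\tag{15}$$

The polynomial $\langle x,\nabla g\rangle-jg$ has degree less than $j$. The divergence theorem applied to $xg^2$ therefore gives
$$\int g(\theta)^2\,d\theta=\frac{2j+d}d\,\|g\|^2.\tag{16}$$
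In particular, restriction to the sphere is injective on $V_j$. By comparing dimensions, its image consists of all polynomial functions on the sphere of degree at most $j$ and parity $(-1)^j$.

**Proof of (a).** Let $V=\bigoplus_{j=n}^{3n}V_j$. The functions $v\pi_{j-1}$ are orthonormal in $L^2(dt/v)$, so (a) follows from (14), (15) and (16). These identities also give the following criterion.

*If each $Y_j$ is a polynomial function on the sphere of degree at most $n$ and parity $(-1)^j$, then*
$$\sum_{j=n}^{3n}Y_j(\theta)\,v(t)\,\pi_{j-1}(t)=F_h(\theta,t)\quad\text{for some }h\in V.\tag{17}$$

**Proof of (b).** Let $e=v\pi_{2n-1}$. It is odd, vanishes at $\pm1$, and satisfies $\|e\|_*=1$. The bounds on $e$ and $e'$ follow from (14), since $d\ge2$.

By (14) again, at least half of the integral $\int v\pi_{2n-1}^2\,dt=1$ comes from a fixed compact subinterval of $(-1,1)$. As $v$ is bounded below there, $\int e^2\,dt\ge c$.

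Finally, (15) gives $e=F_{g_0}$ for some $g_0\in V_{2n}$ that is constant on the sphere. Since restriction to the sphere is injective, $g_0$ is radial.

**Proof of (c).** Let $\mathcal U$ be the space of real functions on $\mathbb S^{d-1}\times(\mathbb R/2\pi\mathbb Z)$ spanned by the products of a polynomial in $\theta$ and a trigonometric polynomial in $\alpha$, both of degree at most $n/2$. Its dimension $D$ is at least $cn^d$. Equip it with the inner product of the uniform probability. The space is invariant under a transitive group of rotations, so the squares of any orthonormal basis sum to the constant $D$.

Write $z_l=(\theta_l,\cos\alpha_l)$. Close the set of points $(\theta_l,\alpha_l)$ under the two symmetries
$$(\theta,\alpha)\mapsto(\theta,-\alpha),\qquad(\theta,\alpha)\mapsto(-\theta,\alpha+\pi).$$
This gives at most $4L$ points. Let $(f_i)$ be an orthonormal basis of the subspace of $\mathcal U$ vanishing at all of them, and put
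$$\chi=\frac1D\sum_if_i^2 .$$
Then $0\le\chi\le1$, the function $\chi$ vanishes at these points, and the mean of $1-\chi$ is at most $4L/D$.

The subspace is invariant under both symmetries, and hence so is $\chi$. Thus $\chi$ is a polynomial of degree at most $n$ in $\theta$ and at most $n$ in $t=\cos\alpha$, and $\chi(-\theta,-t)=\chi(\theta,t)$. As $|dt|\le d\alpha$, we obtain $\int(1-\chi)\,dz\le4\pi L/D$.

Now expand $e\chi=\sum_jY_j(\theta)\,v\pi_{j-1}$, where
$$Y_j(\theta)=\int\chi(\theta,t)\,\pi_{2n-1}(t)\,\pi_{j-1}(t)\,v(t)\,dt.$$
By orthogonality, $Y_j=0$ unless $|j-2n|\le n$. Each $Y_j$ has degree at most $n$, and the symmetry of $\chi$ gives $Y_j(-\theta)=(-1)^jY_j(\theta)$. By (17), $e\chi=F_h$ for some $h\in V$.

Finally, $t\chi$ has degree at most $n+1<2n-1$ in $t$. It is therefore $v$-orthogonal to $\pi_{2n-1}$, which means that $\int t\,e\chi\,dt=0$. ∎
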